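# Limits of Learning from a Reference Feature

Claude

*Autonomous unpublished manuscript*

## Abstract

**Abstract:** Li's reference distance estimator (RDE) needs no labels to match its supervised version, provided that an informative reference feature is conditionally independent of each single feature given the class. We determine how far any algorithm can go under this assumption, when the class is a halfspace over $n$ Boolean features and the error rate of the reference feature is known. There are two sharp thresholds in the number of unlabeled examples. Below $n^{(1/2+o(1))n}$, reaching a small error $\varepsilon$ takes $\Theta(n/\varepsilon)$ labels, as it does with no unlabeled data. Between this point and $n^{(1+o(1))n}$ it takes $\Theta(1/\varepsilon)$ labels, and beyond that it takes none. Both thresholds far exceed the size of the input space. The first comes from two matching geometric results. Any three well-separated halfspaces have Chow vectors of diameter at least $n^{-n/4}2^{-O(n)}$, while exponentially many halfspaces can have Chow vectors of nearly that diameter.

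## 1 Introduction

Many semi-supervised methods let an observed feature stand in for the missing label. In co-training [2], this feature is independent of the whole remaining feature vector given the class. It then acts as a label with random noise, so a halfspace can be learned from polynomially many unlabeled examples [3]. Li [1] assumed much less: the reference feature $r$ need only be conditionally independent of each feature $j$ separately. His Corollary 1 shows that the linear classifier with weights $P(r|j)-P(r)$ then has the same ROC curve as the "semi-perfect" RDE, which uses the true label in place of $r$.

How far can this guarantee be improved? The semi-perfect RDE is one particular linear classifier, and it may err even on linearly separable data. One would like to compete with the best linear classifier. There is reason for hope, because Li's assumption reveals the correlation of every feature with the label. These correlations determine a halfspace [4], and they are a sufficient statistic for many loss functions [5].

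We find that there are three cases, according to the number $u$ of unlabeled examples: 1) below about $n^{n/2}$, unlabeled data save at most a constant factor in labels; 2) between about $n^{n/2}$ and $n^n$, they reduce the problem to a choice between two classifiers, which only labels can settle; 3) above about $n^n$, no labels are needed. The lower bounds apply to every algorithm, including the selection, pruning and combination of RDEs in [1]. Section 2.1 proves the geometric results and the lower bounds. Section 2.2 gives the matching algorithm and discusses earlier work, and Section 3 works out a small instance.

## 2 Learning from a Reference Feature

We write Boolean values as $\pm1$. An example consists of features $x\in\{\pm1\}^n$, a reference feature $r$ and a label $y$. A *halfspace* is the sign of an affine form that vanishes nowhere on the cube, and it is *homogeneous* if the form is linear. In constructions we check non-vanishing only on the support, since a small perturbation handles the other points.

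For $0<\eta<1/2$, let $\mathcal P$ be the set of distributions such that:

- $y=f(x)$ for some halfspace $f$;
- $P(r\ne y\mid y)=\eta$ in both classes;
- for each $j$, the variables $r$ and $x_j$ are independent given $y$.

The last two conditions imply the hypotheses of Corollary 1 in [1]. A learner knows $\eta$ and receives $\ell$ labeled examples $(x,r,y)$ and $u$ unlabeled examples $(x,r)$, all independent. It may be randomized and may output any classifier $h(x,r)$. The minimax error is

$$R(\ell,u)=\inf_{\text{learner}}\ \sup_{P\in\mathcal P}\ \mathbb E\,P\big(h(x,r)\ne y\big). \tag{1}$$

Outputting $r$ itself gives $R\le\eta$.

**Theorem 1.** *Fix $0<\eta<1/2$ and $0<\theta<1/4$. For all sufficiently large $n$ and all $0\le\ell\le2^n$:*

1) *if $u\le n^{(1/2-\theta)n}$, then*
$$\frac18\min\Big(\eta,\frac{\theta n}{128(\ell+1)}\Big)\le R(\ell,u)\le\min\Big(\eta,\frac{2(n+1)}{\ell+1}\Big);$$

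2) *if $n^{(1/2+\theta)n}\le u\le n^{(1-\theta)n}$, then*
$$\frac18\min\Big(\eta,\frac{1}{8(\ell+1)}\Big)\le R(\ell,u)\le\min\Big(\eta,\frac{2}{\ell+1}\Big);$$

3) *if $u\ge n^{(1+\theta)n}$, then $R(\ell,u)\le n^{-\theta n/6}$, even for $\ell=0$.*

The proof occupies the rest of this section. Apart from textbook facts, it uses two published results.

**(A)** (Alon and Vu [6].) There is an absolute constant $C_0$ such that, for every $N$, some invertible $N\times N$ matrix with entries $\pm1$ has an entry of absolute value at least $1/\delta_N$ in its inverse, where
$$\delta_N=C_0^N N^{-N/2}. \tag{2}$$

**(B)** (Haussler, Littlestone and Warmuth [7].) A target in a class of VC dimension $D$ can be learned from $\ell$ labeled examples with expected error at most $2D/(\ell+1)$.

Halfspaces have VC dimension at most $n+1$, so (B) gives the upper bound in Part 1 without unlabeled data.

### 2.1 Theoretical Analysis

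Let $Q$ be a distribution on $\{\pm1\}^m$. The *Chow vector* of a homogeneous halfspace $f$ is

$$\chi(f)=\mathbb E_Q[f(x)\,x]. \tag{3}$$

We write $|\cdot|$ for the standard Euclidean norm. The question is how many substantially different halfspaces can have nearly the same Chow vector.

#### 2.1.1 The case of two or three halfspaces

Let $J\subseteq\{\pm1\}^m$ have span $U$. Given a Euclidean norm on $U$, the *covolume* of $J$ is the volume of a fundamental cell of the lattice $U\cap\mathbb Z^m$. In the standard norm its square is a positive integer. In the norm $|v|/\sqrt m$ it is therefore at least $m^{-m/2}$.

**Lemma 1.** *Let $\|\cdot\|$ be a Euclidean norm with $\|x\|\le2$ on $J$, and let $V$ be the covolume of $J$. Suppose that $z=\sum_{x\in J}c_xx$, and that some linear form $w$ has $c_xw(x)>0$ whenever $c_x\ne0$. Then*
$$\|z\|\ge4^{-m}\,V\sum_x|c_x|. \tag{4}$$

**Proof:** We may assume $c\neq0$. Consider all representations $z=\sum c'_xx$ in which each $c'_x$ is zero or has the sign of $c_x$. They form a nonempty polytope, which is bounded because $\sum|c'_x||w(x)|=w(z)$. The function $\sum|c'_x|$ is linear on this polytope, so it is maximized at a vertex.

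The support of that vertex is linearly independent. Hence some $x_1$ in it has $|c'_{x_1}|\ge\sum|c_x|/m$. Extend the support to a basis $x_1,\dots,x_k$ of $U$ chosen from $J$. Comparing volumes of parallelepipeds,
$$|c'_{x_1}|\,V\le|c'_{x_1}|\operatorname{vol}(x_1,\dots,x_k)=\operatorname{vol}(z,x_2,\dots,x_k)\le2^{m}\|z\|.$$
Since $m2^m\le4^m$, Formula (4) follows. ∎

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every $Q$ and all homogeneous halfspaces.*

1) *$Q(f\ne g)\le4^m m^{m/2}\,|\chi(f)-\chi(g)|$.*

2) *If $f_1,f_2,f_3$ pairwise disagree with probability at least $\varepsilon>0$, their Chow vectors span a triangle of area at least $\varepsilon^2C^{-2m}m^{-m/2}$. In particular,*
$$\max_{i,k}|\chi(f_i)-\chi(f_k)|\ge\varepsilon\,C^{-m}m^{-m/4}. \tag{5}$$

**Proof:** For Part 1, apply Lemma 1 to $\chi(f)-\chi(g)=2\sum_{f(x)\ne g(x)}Q(x)f(x)x$, using the form that defines $f$ and the norm $|v|/\sqrt m$.

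For Part 2, we will delete points one at a time while tracking the ratio of area to covolume. Let $f_i=\operatorname{sign}w_i$. Let $A_k$ be the set of cube points at which $w_k$ is positive and the other two forms are negative. Give $x\in A_k$ the mass $p_x=Q(x)+Q(-x)$, and put $a_k=\sum_{x\in A_k}p_xx$. For $i\ne k$, the set $A_i\cup A_k$ has mass at least $\varepsilon$, and
$$\chi(f_i)-\chi(f_k)=2(a_i-a_k).$$
So it suffices to bound the area of the triangle $a_1a_2a_3$.

By Carathéodory's theorem, we can move the mass of each $A_k$ onto at most $m+1$ of its points without changing $a_k$. Let $J_0$ be the resulting support. It has at most $T=3(m+1)$ points.

Call $J\subseteq J_0$ *rich* if $J_0\setminus J$ has mass at most $\varepsilon/2$. For rich $J$, define
$$a_k(J)=\sum_{x\in J\cap A_k}p_xx,\qquad t_i(J)=\max_{x\in J}|w_i(x)|,\qquad \|v\|_J^2=\frac{|v|^2}{m}+\sum_{i=1}^3\frac{w_i(v)^2}{t_i(J)^2}. \tag{6}$$
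Every $x\in J$ has $\|x\|_J\le2$, and the norm can only grow when $J$ shrinks. Measured in this norm, let $V(J)$ be the covolume of $J$, let $S(J)$ be the area of the triangle with vertices $a_k(J)$, and let $h_k(J)$ be its altitude from $a_k(J)$.

*Step 1: the triangle is nondegenerate.* Let $z=\sum_k\alpha_ka_k(J)$, where $\sum_k\alpha_k=0$ and $\alpha\ne0$. Choose $i$ with $|\alpha_i|$ largest. Each other coefficient is zero or has the opposite sign. Thus no terms cancel in $w_i(z)$:
$$|w_i(z)|=\sum_k|\alpha_k|\sum_{x\in J\cap A_k}p_x|w_i(x)|. \tag{7}$$
At least two coefficients are nonzero, and the two corresponding sets together retain mass at least $\varepsilon/2$. Hence $z\ne0$.

*Step 2: for some $k$, some $x\in J\cap A_k$ has $p_x\le2h_k(J)$.* The vectors $z$ above, together with $0$, form a plane. Let $L_k$ be the line through the origin parallel to the side opposite $a_k(J)$. The distance from $z$ to $L_k$ is $|\alpha_k|h_k(J)$.

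Three lines through the origin leave an angular gap of at least $60^\circ$. So some $z$ with $\|z\|_J=1$ makes an angle of at least $30^\circ$ with each of them. This $z$ has $|\alpha_k|\ge1/(2h_k(J))$ for every $k$. Take $i$ as in Formula (7), and take $x\in J$ with $|w_i(x)|=t_i(J)$, say $x\in A_k$. Then
$$1=\|z\|_J\ge\frac{|w_i(z)|}{t_i(J)}\ge|\alpha_k|\,p_x\ge\frac{p_x}{2h_k(J)}.$$

*Step 3: deleting this point costs a constant factor.* Suppose that $J'=J\setminus\{x\}$ is rich, and first keep the norm $\|\cdot\|_J$. One vertex moves by at most $2p_x\le4h_k(J)$ while the opposite side stays fixed. So the area grows by a factor of at most 5.

If the span is unchanged, so is the covolume. Otherwise the new lattice and $x$ together generate a full-rank sublattice of the old lattice. Since $\|x\|_J\le2$, the new covolume is at least $V(J)/2$.

Now pass to the larger norm $\|\cdot\|_{J'}$. *Enlarging a Euclidean norm never increases the ratio of area to covolume.* To see this, diagonalize the two norms simultaneously on the span, with stretch factors $\lambda_1\ge\lambda_2\ge\dots\ge1$. Areas grow by at most $\lambda_1\lambda_2$, and the covolume grows by $\prod_i\lambda_i$. Therefore
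$$\frac{S(J')}{V(J')}\le10\,\frac{S(J)}{V(J)}. \tag{8}$$

*Step 4: iteration.* Starting from $J_0$, delete the point given by Step 2 as long as all three altitudes are at most $\varepsilon/(4T)$. Each deleted point has mass at most $\varepsilon/(2T)$, so every set obtained is rich. A rich set is nonempty. Hence, after fewer than $T$ deletions, we reach a set $J$ with, say, $h_1(J)>\varepsilon/(4T)$.

Lemma 1 with the form $w_2$ gives $\|a_2(J)-a_3(J)\|_J\ge4^{-m}V(J)\varepsilon/2$. Combining this with Formula (8),
$$\frac{S(J_0)}{V(J_0)}\ge10^{-T}\,\frac{S(J)}{V(J)}\ge10^{-T}\,\frac{4^{-m}\varepsilon^2}{16T}.$$
By the observation in Step 3, the same lower bound holds for the ratio in the smaller norm $|v|/\sqrt m$. In that norm the covolume is at least $m^{-m/2}$, and areas are no larger than in the standard norm. This proves the area bound. Formula (5) follows because the area of a triangle is at most the square of its diameter. ∎

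In other words, knowing a Chow vector to accuracy about $m^{-m/2}$ leaves essentially one candidate halfspace. The square root of that accuracy already leaves essentially two.

#### 2.1.2 The case of many halfspaces

We next show that slightly lower accuracy leaves exponentially many candidates. For $s\in\{\pm1\}^d$, let $s^i$ denote $s$ with coordinate $i$ flipped. A *$(d,\delta)$-family* in dimension $m$ consists of a distribution $Q$ on $\{\pm1\}^m$ with $Q(x)=Q(-x)$, homogeneous halfspaces $f_s$ for $s\in\{\pm1\}^d$, and disjoint sets $G_1,\dots,G_d$, such that:

- **(F1)** $|\chi(f_s)-\chi(f_{s'})|\le\delta$ for all $s,s'$;
- **(F2)** $Q(f_s\ne f_{s^i})\le2/d$ for all $s,i$;
- **(F3)** for each $i$, the average over $s$ of $q_i(s)=Q(G_i\cap\{f_s\ne f_{s^i}\})$ is at least $1/(2d)$.

Appending independent uniform features gives a family in any higher dimension.

The next lemma stores an integer so that a linear classifier can read it, while the feature means reveal almost nothing about it.

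**Lemma 2.** *Let $N,K\ge1$.*

1) *There are a random $Z\in\{\pm1\}^N$ and a linear form $L_0$ with $L_0(Z)=1$ always and $|\mathbb EZ|\le\delta_N$.*

2) *There is a linear form $L$ such that, for every integer $t$ with $|t|\le2^{K-1}$, some random $X_t\in\{\pm1\}^{N+2K}$ has $L(X_t)=t$ always and $|\mathbb EX_t|\le\delta_N$.*

**Proof:** Let $B_1,\dots,B_N$ be the rows of the matrix in (A). Let $c$ be the row of its inverse that contains the large entry, so that $\sum_ic_iB_i$ is a standard basis vector. Put $Z=\operatorname{sign}(c_i)B_i$ with probability $|c_i|/\|c\|_1$. Then $|\mathbb EZ|=1/\|c\|_1\le\delta_N$. The form $L_0$ exists because the rows are linearly independent.

For Part 2, draw $Y$ uniformly from $\{0,\dots,2^K-1\}$, independently of $Z$. Put $Y'=(Y+t+2^{K-1})\bmod2^K$. Then $Y'$ is also uniform, and
$$t=Y'-Y+2^{K-1}\kappa\qquad\text{for some }\kappa\in\{\pm1\}.$$
Let $\beta,\beta'\in\{\pm1\}^K$ be the binary digits of $Y,Y'$, and set $X_t=(\beta,\beta',\kappa Z)$. We have
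$$t=\sum_{k=0}^{K-1}2^{k-1}(\beta'_k-\beta_k)+2^{K-1}L_0(\kappa Z),$$
which is a fixed linear form in $X_t$. Finally, $\mathbb EX_t=(0,0,\mathbb E\kappa\cdot\mathbb EZ)$. ∎

Each hidden integer costs at least $N$ features, so near the first threshold we can afford only two of them. The following construction makes two hidden integers control $d$ independent bits.

**Theorem 3.** *For all $d,N\ge1$, there is a $(1,2\delta_N)$-family in dimension $N$, and there is a $(d,3\delta_N)$-family in dimension $2N+12d-2$.*

**Proof:** For the first family, multiply $Z$ by a uniform sign, take the halfspaces $\pm\operatorname{sign}L_0$, and let $G_1$ be the whole cube. The Chow vectors are $\pm\mathbb EZ$.

For the second family, put $M=2^d$. Given $s$, define
$$b_{d+1}=0,\qquad b_i=s_i\,\frac{M-b_{i+1}}2\quad(i=d,\dots,1).$$
By downward induction, $b_i$ is a multiple of $2^{i-1}$ with $0<|b_i|<M$ and sign $s_i$. Moreover,
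$$b_{i+1}+2|b_i|=M. \tag{9}$$

Draw a *seed* $(i,\sigma,\tau)$ uniformly from $\{1,\dots,d\}\times\{\pm1\}\times\{1,\dots,M\}$, and call $i$ its *level*. Its label $y_s$ is $+1$ if $\tau\le\sigma b_i$, and $-1$ otherwise. Attach to it the integer features
$$v=\sigma e_i+2e_{i+1}\in\mathbb Z^d,\qquad t=2(c_i+\tau)-1,\qquad\text{where }c_i=8^{d-i}M. \tag{10}$$
Here $e_1,\dots,e_d$ is the standard basis and $e_{d+1}=0$. These features do not depend on $s$, and $0<t<2^{4d-1}$.

*Step 1: the labels are linearly separable.* Put $w_{d+1}=0$ and $w_i=s_i(|b_i|+c_i-2w_{i+1})$. Downward induction gives $2|w_{i+1}|\le c_i$ and $|w_i|\le3c_i$. At the seed $(i,\sigma,\tau)$,
$$w\cdot v-\frac t2=\begin{cases}|b_i|-\tau+\frac12,&\sigma=s_i,\\[2pt]-|b_i|-2(c_i-2w_{i+1})-\tau+\frac12,&\sigma=-s_i.\end{cases}$$
The first value is positive exactly when $\tau\le|b_i|$. The second is always negative. Thus $y_s=\operatorname{sign}(w\cdot v-t/2)$.

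*Step 2: only two correlations depend on $s$.* Level $i$ has exactly $|b_i|$ positive seeds, all with $\sigma=s_i$. For $2\le j\le d$, the sum of $v_j$ over all positive seeds is therefore $b_j+2|b_{j-1}|$. This equals $M$ by Formula (9). Hence $\mathbb E[y_sv_j]$ does not depend on $s$.

*Step 3: Boolean encoding.* Given the seed, draw the following blocks independently.

- For each $j\ge2$, draw four signs uniformly subject to having sum $2v_j$. This is possible since $v_j\in\{-1,0,1,2\}$. Each of these signs has conditional mean $v_j/2$.
- Encode $v_1$ by Lemma 2 with $K=1$.
- Encode $t$ by Lemma 2 with $K=4d$.

The resulting vector $X$ has $4(d-1)+(N+2)+(N+8d)=2N+12d-2$ coordinates. Both $v$ and $t$ are fixed linear functions of $X$. So Step 1 gives a homogeneous halfspace with $f_s(X)=y_s$.

Let $Q$ be the law of $X$ multiplied by an independent uniform sign. Then $\chi(f_s)=\mathbb E[y_sX]$. By Step 2, the blocks of this vector for $j\ge2$ do not depend on $s$. Each of the other two blocks has norm at most $\delta_N$, by conditioning on the seed. Two Chow vectors thus differ by at most $2\sqrt2\,\delta_N$, which proves (F1).

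*Step 4: neighboring halfspaces.* The level is the index of the first nonzero coordinate of $\pm v$, so it is determined by the Boolean point. Let $G_i$ be the set of support points of level $i$.

Flipping $s_i$ leaves $b_j$ unchanged for $j>i$ and negates $b_i$. For $j<i$, it preserves the sign of $b_j$ and changes its magnitude by $2^{j-i+1}|b_i|$. So $2|b_i|$ seeds change label at level $i$, and at most $4|b_i|\le4M$ change label in total. There are $2dM$ seeds, which gives (F2).

Also, $q_i(s)=|b_i|/(dM)$. The average of $b_{i+1}$ over $s$ is zero, so Formula (9) shows that the average of $|b_i|$ is $M/2$. This proves (F3). ∎

A family has only approximately equal Chow vectors, whereas membership in $\mathcal P$ requires exact conditional independence. The next theorem closes this gap with four more features.

**Theorem 4.** *If a $(d,\delta)$-family exists in dimension $n-4$ and $(\ell+u)\delta^2\le1/4$, then*
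$$R(\ell,u)\ge\frac p8,\qquad\text{where }p=\min\Big(\eta,\frac d{8(\ell+1)}\Big). \tag{11}$$

**Proof:** Write $x=(x',g)$ with $g\in\{\pm1\}^4$, and put $\chi_s=\chi(f_s)$. To sample from $P_s$, draw a uniform label $y$ and, independently, one of the three types below. Then draw $x'$, $g$ and $r$ independently as the table prescribes, with $g$ uniform subject to its sum.

| Type | Probability | Law of $x'$ | Sum of $g$ | Probability that $r\ne y$ |
|---|---|---|---|---|
| 0 | $p$ | $Q$ conditioned on $f_s=y$ | $0$ | $1/2$ |
| 1 | $1-2p$ | independent signs with mean vector $y\chi_s/2$ | $2y$ | $(\eta-p)/(1-2p)$ |
| 2 | $p$ | uniform | $4y$ | $1/2$ |

*Step 1: $P_s\in\mathcal P$.* Adding a large multiple of $\sum_kg_k$ to the form defining $f_s$ gives a halfspace equal to $y$. In each class, $r$ errs with probability $p+(\eta-p)=\eta$.

By the symmetry of $Q$, we have $Q(f_s=y)=1/2$ and $\mathbb E_Q[x'\mid f_s=y]=y\chi_s$. Fix $y$. On type 1, the mean of $x'$ is $y\chi_s/2$ and the mean of each $g_k$ is $y/2$. On types 0 and 2 taken together, these means are the same.

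The law of a Boolean feature is determined by its mean. So, given $y$, each feature is independent of whether the type is 1. The reference feature is generated from that event, $y$ and fresh randomness. It is therefore independent of each feature given $y$.

*Step 2: neighbors are hard to distinguish.* We pass from $P_s$ to $P_{s^i}$ in two stages.

First replace $\chi_s$ by $\chi_{s^i}$ in type 1. Consider two random signs with means $\mu$ and $\mu'$, where $|\mu'|\le1/2$. Their Kullback–Leibler divergence is at most their chi-square divergence, which is
$$\frac{(\mu-\mu')^2}{1-\mu'^2}\le\frac43(\mu-\mu')^2.$$
By (F1), the divergence per example is at most $\delta^2/3$. By Pinsker's inequality, the law of the whole sample moves by at most $\sqrt{(\ell+u)\delta^2/6}<1/4$ in total variation.

Then change type 0. An example of this type can be generated by drawing $x'\sim Q$, drawing $g$ and $r$ independently of $x'$, and setting $y=f_s(x')$. Only its label depends on $s$, so unlabeled examples are unaffected. By (F2), the law of the sample moves by at most $2\ell p/d\le1/4$.

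The two sample laws are thus at total variation distance at most $1/2$.

*Step 3: averaging (Assouad's method).* Let $\operatorname{err}_i(h,s)$ be the probability, given type 0, that $x'\in G_i$ and $h(x,r)\ne f_s(x')$. For every $h$,
$$\operatorname{err}_i(h,s)+\operatorname{err}_i(h,s^i)\ge q_i(s).$$
For the output $h$ of any learner, Step 2 then gives
$$\mathbb E_s\operatorname{err}_i(h,s)+\mathbb E_{s^i}\operatorname{err}_i(h,s^i)\ge q_i(s)/2.$$
By (F3), the average of $\mathbb E_s\operatorname{err}_i(h,s)$ over $s$ is at least $1/(8d)$. The error under $P_s$ is at least $p\sum_i\operatorname{err}_i(h,s)$. So some $s$ has expected error at least $p/8$. ∎

**Proof of the lower bounds in Theorem 1:** For Part 1, take $d=\lfloor\theta n/12\rfloor$ and $N=\lfloor(n-2-12d)/2\rfloor$. Then $N=(1-\theta)n/2+O(1)$, and the second family of Theorem 3 fits in dimension $n-4$. Its parameter $\delta=3\delta_N$ satisfies
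$$\delta^{-2}\ge n^{(1/2-\theta/2)n}\,2^{-O(n)}\ge4(\ell+u)$$
for large $n$. Apply Theorem 4, noting that $d\ge\theta n/16$.

For Part 2, use the first family with $N=n-4$. Now $\delta^{-2}\ge n^n2^{-O(n)}\ge4(\ell+u)$, and Theorem 4 applies with $d=1$. ∎

The hard distributions have balanced classes and satisfy Li's assumption exactly. The distance between the RDE and the semi-perfect RDE, as defined in [1], is zero on all of them.

### 2.2 Algorithm Design

Theorem 2 suggests using the unlabeled data to form a short list and the labels to choose from it. Put $m=n+1$ and $\tilde x=(1,x)$, so that every halfspace is homogeneous in $\tilde x$. Let $Q$ be the law of $\tilde x$, let $\hat Q$ be its empirical law on the unlabeled sample, and let $\hat\chi$ denote Chow vectors under $\hat Q$. Set
$$\rho=1-2\eta,\qquad\delta=n^{\theta n/4}/\sqrt u,\qquad\xi=n^{-\theta n/5}.$$

1) Compute the average $\hat\mu$ of $r\tilde x/\rho$ over the unlabeled sample.

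2) Keep the halfspaces $g$ with $|\hat\chi(g)-\hat\mu|\le\delta$.

3) Among these, form a maximal list whose members pairwise disagree with $\hat Q$-probability at least $\xi/2$.

4) Output a member of the list with the fewest mistakes on the labeled sample. If the list is empty, output $r$.

**Proof of the upper bounds in Parts 2 and 3 of Theorem 1:** Let $f$ be the target. We have $\mathbb E[r\mid y]=\rho y$, so conditional independence gives $\mathbb E[r\tilde x]=\rho\,\mathbb E[y\tilde x]$. Thus $\hat\mu-\hat\chi(f)$ is an average of $u$ independent centered vectors $(r/\rho-y)\tilde x$. Consequently,
$$\mathbb E|\hat\mu-\hat\chi(f)|^2\le\frac m{\rho^2u}.$$
The Cauchy–Schwarz inequality also gives $\mathbb E\|\hat Q-Q\|_1\le\sqrt{2^n/u}$. By Markov's inequality, the event
$$|\hat\mu-\hat\chi(f)|\le\delta\quad\text{and}\quad\|\hat Q-Q\|_1\le\delta \tag{12}$$
fails with probability at most $m\rho^{-2}n^{-\theta n/2}+2^{n/2}n^{-\theta n/4}\le\xi$ for large $n$.

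Assume (12). Then $f$ survives Step 2, and any two survivors have empirical Chow vectors within $2\delta$. In both parts, $\delta\le\xi/2$.

In Part 3, $\delta\le n^{-n/2-\theta n/4}$. By the first part of Theorem 2, every survivor $g$ satisfies
$$\hat Q(g\ne f)\le2^{O(n)}n^{-\theta n/4}\le\xi/2.$$
Its true error is therefore at most $\xi$. Including the failure of (12), the expected error is at most $2\xi\le n^{-\theta n/6}$.

In Part 2, $\delta\le n^{-n/4-\theta n/4}$, so $2\delta<(\xi/2)C^{-m}m^{-m/4}$ for large $n$. By Formula (5), the list has at most two members. By maximality, one of them, $g_1$, has $\hat Q(g_1\ne f)<\xi/2$, and hence true error at most $\xi$.

Suppose there is a second member $g_2$, with true error $e$. It is chosen only if $g_1$ makes a mistake on the labeled sample or $g_2$ makes none. Including the failure of (12), the expected error is at most
$$(\ell+2)\xi+\max_{0\le e\le1}e(1-e)^\ell\le(\ell+2)\xi+\frac1{\ell+1}\le\frac2{\ell+1},$$
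where the last step uses $\ell\le2^n$. If $\eta$ is smaller than this bound, output $r$ instead. This completes the proof of Theorem 1. ∎

Step 1 of the algorithm is the mean-operator estimate for noisy labels used by Patrini et al. [5], whose risk bounds grow with the norm of the weights. The first part of Theorem 2 is a form of Chow's argument [4] combined with the classical determinant bound on threshold weights, which Håstad [8] and Alon and Vu [6] showed to be essentially tight. The threshold at $n^n$ therefore rests on known geometry, together with Theorem 4.

The main contribution is the threshold at $n^{n/2}$, from both sides. Robust versions of Chow's theorem [9][10] compare two functions under the uniform distribution, and distance bounds for lattice polytopes [6][11] compare two polytopes. A single confusable pair cannot force the number of labels to grow with $n$. We know of no earlier counterpart of the three-halfspace bound or of Part 1 of Theorem 1.

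Two ideas in these proofs have earlier sources. Changing the norm while tracking a volume is in the spirit of the rescaling method of Dunagan and Vempala [12]. Recursion (9) is the tent map, and similar folding produces the exponentially large shadows of deformed cubes [13]. Related constructions give long SVM regularization paths [14] and large planar sections of zonotopes [15]. Theorem 3 needs in addition Boolean features, nearly equal Chow vectors, and disagreements of substantial mass.

## 3 Example

Table 1 shows the construction of Theorem 3 for $d=2$, before the Boolean encoding. There are 16 seeds, with $\sigma=\pm1$ and $\tau\in\{1,2,3,4\}$. Level 1 has $v=(\sigma,2)$ and $t=63+2\tau$. Level 2 has $v=(0,\sigma)$ and $t=7+2\tau$.

Table 1: The four classifiers $\operatorname{sign}(w\cdot v-t/2)$. Sums are over the positive seeds.

| $s$ | $(b_1,b_2)$ | $(w_1,w_2)$ | $\sum v_1$ | $\sum v_2$ | $\sum t$ |
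|---|---|---|---|---|---|
| $(+,+)$ | $(1,2)$ | $(21,6)$ | 1 | 4 | 85 |
| $(-,+)$ | $(-1,2)$ | $(-21,6)$ | −1 | 4 | 85 |
| $(+,-)$ | $(3,-2)$ | $(47,-6)$ | 3 | 4 | 221 |
| $(-,-)$ | $(-3,-2)$ | $(-47,-6)$ | −3 | 4 | 221 |

The sum of $v_2$ is constant, and Lemma 2 hides the other two sums. After encoding, we obtain four halfspaces in dimension $m=2N+22$ that pairwise disagree with probability at least $1/8$. Their Chow vectors lie within $3\delta_N\le2^{O(m)}m^{-m/4}$ of one another. So for $\varepsilon=1/8$, both the area bound and the diameter bound in Theorem 2 are optimal up to a factor $2^{O(m)}$.

## 4 Conclusions

Conditional independence from each single feature lets a reference feature replace the labels in an RDE. For learning the best linear classifier, it saves only a constant factor in labels, in the worst case, until there are about $n^{n/2}$ unlabeled examples. It replaces the labels entirely only at about $n^n$. Both exponents are exact. The hard targets have extremely small margins, so these results do not conflict with the good performance on text reported in [1]. Several questions remain:

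1) Describing the narrow window around $n^{n/2}$, in which the number of labels falls from order $n/\varepsilon$ to order $1/\varepsilon$.

2) Locating the thresholds when $r$ is conditionally independent of every set of $k$ features. This is the natural setting for the feature conjunctions proposed in [1].

3) Finding the two candidates efficiently, since the algorithm of Section 2.2 searches over all halfspaces.
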